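# Reed–Muller Designs for Coded Distributed Computing: Near-Optimal Load with Far Fewer Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing maps every file on $r$ of $K$ servers and in return divides the Shuffle traffic by $r$. The original scheme needs $\binom Kr$ files. Resolvable designs from single parity-check codes reach load $\frac1{r-1}(1-\frac rK)$ with $q^{r-1}$ files, where $q=K/r$, so the exponent remains linear in $r$. We show that a much smaller exponent suffices. Let $q$ be a power of two and fix $\varepsilon>0$. The resolvable design of a low-degree Reed–Muller code has $q^\kappa$ files, with $\kappa\le(\log r)^{O(\log\log r)}$, and admits a shuffle of load at most $\frac{1+\varepsilon}{r-1}(1-\frac rK)$. The shuffle is linear over an odd prime field. It needs intermediate values of a length that is quasi-polynomial in $r$ and independent of $K$. We also prove two converses for designs from linear codes. Load $O(1/r)$ requires $\kappa=\Omega(\log r)$ under any shuffle, and $\kappa=\Omega(r)$ if the shuffle is linear in the characteristic of the code. The construction reduces the number of jobs in aggregated MapReduce in the same way. The improvements are asymptotic in $r$.

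**Index Terms.** MapReduce, coded multicasting, communication load, subpacketization, resolvable designs, Reed–Muller codes, aggregate functions.

## I. Introduction

A MapReduce job [1] runs in three phases. The servers map the files that they store to intermediate values, exchange these values, and reduce them to the outputs. The exchange, called the Shuffle phase, often takes most of the running time.

Li, Maddah-Ali, Yu and Avestimehr [2] showed that redundant computation shortens this phase. If every file is mapped on $r$ of the $K$ servers, the least normalized Shuffle traffic is
$$L^*=\frac1r\Big(1-\frac rK\Big). \tag{1}$$
Their scheme splits the data set into $\binom Kr$ files and uses $\binom K{r+1}$ multicast groups. Konstantinidis and Ramamoorthy [3] found experimentally that these numbers can erase much of the gain. They placed the files according to the resolvable design of a single parity-check (SPC) code. For $K=rq$ this gives load $\frac r{r-1}L^*$ with $q^{r-1}$ files. They left open how much further the number of files can be reduced while the load stays low.

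The exponent $r-1$ has a natural explanation. If the servers of a group are served by a single XOR, each must know the packets of all the others but not its own. In a design from a linear code, this forces the dimension of the code to be about as large as the group. A gain of order $r$ therefore seems to cost an exponent of order $r$.

We show that this is a limitation of XOR and not of the designs. For $q$ a power of two, we replace the SPC code by a Reed–Muller code of degree $O(\log\log r)$ and shuffle in odd characteristic. Provided the intermediate values are long enough, the exponent falls from $r-1$ to $(\log r)^{O(\log\log r)}$, while the load grows by an arbitrarily small fixed percentage.

## II. Background, Related Work and Summary of Contributions

The number of files corresponds to the subpacketization of coded caching [5]. Yan *et al.* [6] reduced it with placement delivery arrays. Tang and Ramamoorthy [7] built caching schemes from the resolvable designs of general linear codes, with a gain one larger than the dimension of the code. The scheme of [3] and the hypercube scheme of Woolsey *et al.* [8] bring such placements to MapReduce.

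For a fixed storage fraction, Shangguan *et al.* [9] obtained constant caching rate with subexponential subpacketization. Shanmugam *et al.* [10] obtained linear subpacketization with rate $K^\delta$. Neither result applies when $r$ is fixed and $K$ grows. More recently, Zhang *et al.* [11] reduced the subpacketization of exactly optimal device-to-device schemes, and Cheng *et al.* [12] gave lower bounds for one-shot delivery. To our knowledge, every published scheme with load $O(1/r)$ uses $K^{\Omega(r)}$ files when $K$ is large compared with $r$.

For functions that can be aggregated, the scheme of [4] and the CAMR scheme of [3] code across jobs. There it is the number of simultaneous jobs whose exponent is linear in the replication.

Several earlier ideas enter our proofs. The best linear index code can depend strongly on the characteristic of the field, as Lubetzky and Stav [13] showed, building on Alon [14]. Two characteristics are also combined in the private information retrieval (PIR) protocol of Dvir and Gopi [15]. Lemma 1 adapts the induced-matching constructions of Fischer *et al.* [16] and Goel *et al.* [17]. We use it to serve linear combinations of the data, as in Wan *et al.* [18].

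### A. Summary of contributions

- For $q=K/r$ a power of two and fixed $\varepsilon>0$, we attain load $(1+\varepsilon)\frac r{r-1}L^*$ with $q^\kappa$ files and $q^\kappa$ multicast groups, where $\kappa\le(\log r)^{O(\log\log r)}$ (Theorem 1). The length of an intermediate value must be a multiple of a number that is quasi-polynomial in $r$. Corollary 1 treats other values of $K$.
- For designs from linear codes, load $O(1/r)$ forces $\kappa=\Omega(\log r)$, even with nonlinear and interactive shuffles (Theorem 2).
- Shuffles that are linear in the characteristic of the code need $\kappa=\Omega(r)$ for such a load (Proposition 1).
- For aggregated jobs, the same construction is nearly optimal with $q^\kappa$ jobs, provided a server may store a whole job (Corollary 2).

Our constants are large, and we do not claim a speed-up at the cluster sizes tested in [3].

## III. Preliminaries

### A. Resolvable designs from Reed–Muller codes

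**Definition 1.** A *design* is a set of points together with a family of equal-sized subsets, called *blocks*. It is *resolvable* if the blocks can be divided into *parallel classes*, each of which partitions the points.

Let $\mathcal C\subseteq\mathbb F_q^R$ be a linear code of dimension $\kappa$ on a set $R$ of $r$ coordinates, none of which is identically zero. Following [7], [3], take the codewords as points and define the blocks
$$U_{u,a}=\{c\in\mathcal C: c_u=a\},\qquad u\in R,\ a\in\mathbb F_q .$$
Every block has $q^{\kappa-1}$ points, and the blocks with a given $u$ form a parallel class. We call this the *design of* $\mathcal C$.

Let $m=\lceil\log_2 r\rceil$ and fix any $R\subseteq\mathbb F_2^m$ with $|R|=r$. Write $\mathcal R_d$ for the set of functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $d$. Let $q$ be a power of two. The *Reed–Muller design of degree $d$* is the design of the code spanned over $\mathbb F_q$ by the restrictions of $\mathcal R_d$ to $R$. Its dimension satisfies
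$$\kappa\le\sum_{i\le d}\binom mi\le(m+1)^d. \tag{2}$$

**Example 1.** For $r=2^m$ and $d=m-1$ the code is the SPC code, and we recover the design of [3].

For distinct $u,v\in\mathbb F_2^m$ we fix an affine function $\ell_{u,v}\in\mathcal R_1$ with $\ell_{u,v}(u)=1$ and $\ell_{u,v}(v)=0$.

### B. A caching lemma

The following lemma is proved in the Appendix.

**Lemma 1.** *Let $m,t\ge1$ be integers. There are a finite set $P$, subsets $P_v\subseteq P$ for $v\in\mathbb F_2^m$, and a partition of $\mathbb F_2^m\times P$ into at most $2^t|P|$ cells, such that:*

1. *$|P_v|\le e\,2^{-t}|P|$ for every $v$;*
2. *if $(v,p)$ and $(v',p')$ are distinct members of one cell, then $p'\in P_v$;*
3. *$|P|=(2n)^{nt}$, where $n=16t^2m$.*

In caching terms, user $v$ stores the packets in $P_v$ and each cell is one coded transmission.

## IV. Single-Job Case

### A. Overview of the method

Every multicast group will consist of one server from each parallel class, and all groups will run the same index code, which we call a *template*. In a template, the set of receivers that do not know a given packet is the support of a polynomial. If all these polynomials have low degree, the template can be run on a Reed–Muller design of low degree.

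We begin with uncoded transmission, which has degree zero. The main step raises the degree by one and, up to a constant, replaces the cost of the template by its square root. After about $\log_2\log_2 r$ steps the cost is an absolute constant. A tensor power then brings it close to one.

### B. Problem formulation

We use the model of [2], [3]. There are $N$ files and $K$ servers, and every file is mapped on at most $r$ servers. Each server reduces one output function; several functions per server can be bundled into one. Mapping file $n$ produces a $B$-bit intermediate value $\nu_{j,n}$ for every server $j$.

In the Shuffle phase the servers multicast messages computed from what they know. Server $j$ must then recover $\nu_{j,n}$ exactly for all $n$, whatever the values are. The *communication load* $L$ is the number of transmitted bits divided by $KNB$. When we use the design of a code, the files are its points and the servers are its blocks, so $N=q^\kappa$ and $K=rq$.

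**Theorem 1.** *Let $r\ge3$ and $m=\lceil\log_2r\rceil$. Let $q\ge2$ be a power of two and $K=rq$.*

*(a) For every integer $0\le j\le\lceil\log_2m\rceil$, the Reed–Muller design of degree $d=j+1$ admits a shuffle with*
$$L\le\frac{13\cdot2^{m/2^j}}{r-1}\Big(1-\frac rK\Big).$$
*For $j=\lceil\log_2m\rceil$ the numerator is at most $26$.*

*(b) For $0<\varepsilon\le1$, the Reed–Muller design of degree*
$$d=\lceil25\ln(1+3/\varepsilon)\rceil\,(\lceil\log_2m\rceil+1)+1$$
*admits a shuffle with*
$$L\le\frac{1+\varepsilon}{r-1}\Big(1-\frac rK\Big).$$

*In both cases there are $N\le q^{(m+1)^d}$ files and $N$ multicast groups of $r$ servers each. The bounds hold whenever $B$ is a multiple of an integer $B_0$ that does not depend on $q$. In (a), $\log B_0=O(m^5)$. In (b), $\log B_0=O(m^5\log(2/\varepsilon))$.*

For fixed $\varepsilon$ the exponent of $q$ is $(\log r)^{O(\log\log r)}$. With $\varepsilon=1/m$ the load is $(1+o(1))L^*$ as $r\to\infty$, uniformly in $q$. The exponent is then $\exp(O((\log\log r)^3))=r^{o(1)}$.

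### C. Templates

We refer to the elements of $\mathbb F_2^m$ as *positions*.

**Definition 2.** A *template* over a finite field $\mathbb F$, of degree $d$, size $F$ and length $S$, is a finite set of packets. Each packet $x$ has

- a destination $\delta(x)\in\mathbb F_2^m$,
- a mask $f_x\in\mathcal R_d$ with $f_x(\delta(x))=1$, and
- a vector $g_x\in\mathbb F^S$.

Every position is the destination of exactly $F$ packets. Packet $x$ carries an arbitrary value $z_x\in\mathbb F$, and position $u$ knows $z_x$ when $f_x(u)=0$. We require that each position can recover the values of its own packets from what it knows and from $\sum_xz_xg_x$. The *cost* of the template is $S/F$.

Define the interference space at $u$ by
$$I_u=\operatorname{span}\{g_x: f_x(u)=1,\ \delta(x)\ne u\}.$$
Position $u$ can decode if and only if its own $F$ vectors are linearly independent modulo $I_u$. Indeed, a dependence gives two assignments that $u$ cannot distinguish. Conversely, independence gives a linear map
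$$\psi_u:\mathbb F^S\to\mathbb F^F$$
that vanishes on $I_u$ and sends the vectors of $u$ to the standard basis. In particular, position $u$ needs only $\psi_u(\sum_xz_xg_x)$ and the values that it knows.

**Example 2.** Give each position one packet. Sending the packets uncoded, with $f_x\equiv1$, is a template of degree $0$ and cost $2^m$. Sending their sum, with $f_x$ the indicator of $\delta(x)$, is a template of degree $m$ and cost $1$.

The next lemma is the only step of the construction that uses the characteristic of $\mathbb F$.

**Lemma 2.** *Let $\mathbb F$ have odd characteristic. Suppose there is a template of degree $d$, size $F$ and cost at most $\lambda$, where $\lambda\ge1$. Then there is a template of degree $d+1$, size $2^m|P|F$ and cost at most $3.5\sqrt\lambda$. Here $P$ is given by Lemma 1 for an integer $t\ge1$ with*
$$\sqrt{e\lambda/2}\le2^t\le\sqrt{2e\lambda}.$$

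*Proof.* **Packets.** The new packets are the triples $(x,\ell,p)$, where $x$ is an old packet, $\ell\in\mathcal R_1$ satisfies $\ell(\delta(x))=1$, and $p\in P$. The destination is $\delta(x)$ and the mask is $f_x\ell$. Exactly $2^m$ affine functions equal one at a given position, so the size is $2^m|P|F$.

For every $\ell\in\mathcal R_1$ and $p\in P$, apply the old encoder:
$$Z_{\ell,p}=\sum_{x:\ \ell(\delta(x))=1}z_{x,\ell,p}\,g_x\in\mathbb F^S.$$
If $\ell(u)=0$, position $u$ knows every value in this sum, and so it knows $Z_{\ell,p}$. If $\ell(u)=1$, it knows the values with $f_x(u)=0$, and so it can decode its packets from $\psi_uZ_{\ell,p}$. It therefore suffices to give position $u$ all the vectors $\psi_uZ_{\ell,p}$.

**Transform.** Write $\ell(v)=\ell(0)+\ell'(v)$ with $\ell'$ linear. For $v\in\mathbb F_2^m$ put
$$Y^0_{v,p}=\sum_{\ell\in\mathcal R_1}(-1)^{\ell'(v)}Z_{\ell,p},\qquad Y^1_{v,p}=\sum_{\ell\in\mathcal R_1}(-1)^{\ell(v)}Z_{\ell,p}.$$
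For fixed $p$ this is the Walsh–Hadamard transform of order $2^{m+1}$, which is invertible in odd characteristic. Since $\ell(v+u)=\ell'(v)+\ell(u)$,
$$Y^0_{v,p}+Y^1_{v+u,p}=2\sum_{\ell:\ \ell(u)=0}(-1)^{\ell'(v)}Z_{\ell,p}. \tag{3}$$
Position $u$ knows the right side of (3) for all $v$ and $p$.

**Transmissions.** The new encoder outputs

1. $Y^0_{v,p}$, for every $v\in\mathbb F_2^m$ and every $p\in P_v$;
2. $\sum_{(v,p)\in\sigma}\psi_{v+w}Y^1_{w,p}$, for every $w\in\mathbb F_2^m$ and every cell $\sigma$ of Lemma 1.

All of these are linear in the packet values.

**Decoding.** Fix a position $u$ and an index $w$, and let $v=w+u$. From the transmissions of the first kind and (3), position $u$ obtains $Y^1_{w,p'}$ for all $p'\in P_v$.

Now take any $p\in P$. Consider the transmission of the second kind for $w$ and the cell that contains $(v,p)$. By Lemma 1, every other term of this sum involves some $Y^1_{w,p'}$ with $p'\in P_v$. Position $u$ subtracts these terms and is left with
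$$\psi_{v+w}Y^1_{w,p}=\psi_uY^1_{w,p}.$$
By (3) it also obtains $\psi_uY^0_{v,p}$. It does this for all $w$ and $p$. Inverting the transform then gives all the vectors $\psi_uZ_{\ell,p}$.

**Cost.** The length is at most $2^m|P|(e2^{-t}S+2^tF)$. The cost is therefore at most
$$e2^{-t}\lambda+2^t\le\sqrt{e\lambda}\,\big(\sqrt2+1/\sqrt2\big)<3.5\sqrt\lambda.\qquad\blacksquare$$

Repeating Lemma 2 gives a constant cost. The next lemma removes the constant.

**Lemma 3.** *Let $|\mathbb F|\ge2^m$. Suppose there is a template of degree $d$, size $F$ and cost at most $\lambda$. Then for every $n\ge1$ there is a template of degree $n(d+1)$, size at most $(\lambda2^mF)^n$ and cost at most $1/(1-e^{-n/\lambda})$.*

*Proof.* Let $V_u=\operatorname{span}\{g_x:f_x(u)=1\}$. We first arrange that every $V_u$ is the whole space.

Translating all destinations and masks by a common vector of $\mathbb F_2^m$ gives a template with the same parameters. Take the direct sum of the $2^m$ translates. It has degree $d$, size $F_1=2^mF$ and cost at most $\lambda$. Its spaces $V_u$ all have the same dimension $S_1\le\lambda F_1$.

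These $2^m$ spaces have a common complement $C$. To find it, start from $C=0$ and repeatedly add a vector that lies outside all the spaces $C+V_u$. Such a vector exists while these spaces are proper, because a vector space over $\mathbb F$ is not a union of $|\mathbb F|$ or fewer proper subspaces.

Pass to the quotient by $C$. The quotient map is bijective on each $V_u$, so decodability is preserved. We now have a template of length $S_1$ in which $V_u=\mathbb F^{S_1}$ and $\dim I_u=S_1-F_1$ for all $u$.

For each $u$, let $\mathcal B_u$ consist of the $F_1$ packets destined for $u$, together with $S_1-F_1$ packets $x$ that satisfy $f_x(u)=1$ and $\delta(x)\ne u$ and whose vectors form a basis of $I_u$. The vectors of $\mathcal B_u$ then form a basis of $\mathbb F^{S_1}$. For $x\in\mathcal B_u$ put
$$f_{x,u}=\begin{cases}f_x,&\delta(x)=u,\\ f_x\,\ell_{u,\delta(x)},&\delta(x)\ne u.\end{cases}$$
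This function has degree at most $d+1$ and equals one at $u$. Moreover,
$$v\ne u\ \text{ and }\ f_{x,u}(v)=1\quad\Longrightarrow\quad g_x\in I_v, \tag{4}$$
because such a $v$ satisfies $f_x(v)=1$ and $v\ne\delta(x)$.

The new packets destined for $u$ are the tuples $(x_1,\dots,x_n)\in\mathcal B_u^n$ in which at least one $x_i$ is destined for $u$. Such a packet has mask $\prod_if_{x_i,u}$ and vector $g_{x_1}\otimes\dots\otimes g_{x_n}$.

By (4), the new interference space at $v$ is contained in $I_v^{\otimes n}$. The tuples in $\mathcal B_v^n$ give a basis of $(\mathbb F^{S_1})^{\otimes n}$, and the tuples that we excluded give a basis of $I_v^{\otimes n}$. Hence the vectors of the new packets for $v$ are independent modulo its interference space.

The length is $S_1^n$ and the size is $S_1^n-(S_1-F_1)^n$. The cost is
$$\frac1{1-(1-F_1/S_1)^n}\le\frac1{1-e^{-n/\lambda}}.\qquad\blacksquare$$

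### D. From templates to protocol specification

Take a template over $\mathbb F$ of degree $d-1$, size $F$ and length $S$. Place the files by the Reed–Muller design of degree $d$, with code $\mathcal C$. For a packet $x$ with $\delta(x)=u\in R$ and a coordinate $s\in R\setminus\{u\}$, let $h_{x,s}$ be the restriction of $f_x\ell_{u,s}$ to $R$. Then $h_{x,s}\in\mathcal C$. It equals one at $u$, and it vanishes at $s$ and wherever $f_x$ vanishes.

---

**Algorithm 1: Single-job protocol.**

1. Server $U_{u,a}$ maps the files $c\in\mathcal C$ with $c_u=a$.
2. Write each intermediate value intended for a server of class $u$ as $(r-1)F$ symbols of $\mathbb F$. Index them by the pairs $(x,s)$ with $\delta(x)=u$ and $s\in R\setminus\{u\}$.
3. For every $c\in\mathcal C$ form the group $G_c=\{U_{u,c_u}:u\in R\}$.
4. For every $c\in\mathcal C$, every $b\in\mathbb F_q\setminus\{0\}$ and every $s\in R$:
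   - For each packet $x$ with $\delta(x)=u\in R\setminus\{s\}$, let $z_x$ be symbol $(x,s)$ of the intermediate value of file $c+b\,h_{x,s}$ for server $U_{u,c_u}$. For all other packets let $z_x=0$.
   - Server $U_{s,c_s}$ multicasts $\sum_xz_xg_x$ to $G_c$.
5. Every server decodes and runs its Reduce function.

---

### E. Proof of correctness and communication load analysis

Fix $(c,b,s)$. The sender stores every file that is used, because $h_{x,s}$ vanishes at $s$. If $f_x(v)=0$, then $h_{x,s}$ vanishes at $v$, so $U_{v,c_v}$ knows $z_x$. By Definition 2, every receiver in $G_c$ recovers its own packets.

Next, consider a server $U_{u,a}$, a file $c'$ with $c'_u\ne a$, and a symbol $(x,s)$. Put
$$b=c'_u-a,\qquad c=c'-b\,h_{x,s}.$$
Then $b\neq0$ and $c_u=a$, so this symbol is delivered in round $(c,b,s)$. Every server therefore obtains all the values that it lacks.

There are $N(q-1)r$ multicasts of $S$ symbols each. Measured in symbols of $\mathbb F$, the load is
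$$\frac{N(q-1)r\,S}{rqN\,(r-1)F}=\frac SF\cdot\frac1{r-1}\Big(1-\frac rK\Big). \tag{5}$$

*Proof of Theorem 1.* Let $w=\max\{m,17,\lceil3/\varepsilon\rceil\}$, taking $\varepsilon=1$ in part (a). By Bertrand's postulate there is a prime field $\mathbb F$ with $2^w<|\mathbb F|<2^{w+1}$. One symbol holds $w$ bits of data and can be sent with $w+1$ bits. The load in bits is thus $1+1/w$ times (5). We take $B_0=(r-1)Fw$ and process longer values block by block.

Start with the uncoded template of Example 2 and apply Lemma 2 $j$ times. By induction we obtain a template of degree $j$ and cost at most
$$12.25\cdot2^{m/2^j}.$$
Since $12.25\,(1+1/17)<13$, this gives the load in (a).

For $j=\lceil\log_2m\rceil$ the cost is below $25$. Apply Lemma 3 with $n=\lceil25\ln(1+3/\varepsilon)\rceil$. The resulting template has degree $n(j+1)$ and cost at most $1+\varepsilon/3$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this gives the load in (b).

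The bound on $N$ follows from (2), and the groups are indexed by $\mathcal C$. Every use of Lemma 2 has $t=O(m)$, and so adds $O(m^4\log m)$ to $\log F$. There are at most $\lceil\log_2 m\rceil$ uses, so $\log F=O(m^5)$ in (a). After Lemma 3 we have $\log F=O(nm^5)$. These estimates give the bounds on $B_0$. $\blacksquare$

The restriction on $K$ can be removed if we give up the factor $1-r/K$.

**Corollary 1.** *Let $K\ge r\ge3$ and $0<\varepsilon\le1$, and let $d$ be as in Theorem 1(b). For all $B$ divisible by a suitable integer, there is a scheme that maps every file on at most $r$ servers and has*
$$L\le\frac{(1+\varepsilon)^2}{r-1},\qquad N\le\Big(\frac{4K}{\varepsilon r}\Big)^{(m+1)^d}.$$

*Proof.* Let $q\ge2$ be the least power of two with $rq\ge K\lceil1/\varepsilon\rceil$. Then $q\le4K/(\varepsilon r)$, and $h=\lfloor rq/K\rfloor\ge1/\varepsilon$. Run Theorem 1(b) on $rq$ virtual servers, and let each real server simulate $h$ or $h+1$ of them.

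Cut every intermediate value for a real server into $h$ equal parts and assign these to $h$ of its virtual servers. Any remaining virtual server is assigned zeros. The load is at most
$$\frac{1+\varepsilon}{r-1}\cdot\frac{rq}{hK}\le\frac{(1+\varepsilon)^2}{r-1}.\qquad\blacksquare$$

### F. Converse bounds and discussion

In this subsection $q$ is any prime power. The code $\mathcal C$ is any linear code over $\mathbb F_q$ of length $r$ and dimension $\kappa$ with no zero coordinate.

The first bound explains why XOR could not have been used. It adapts the standard product inequality for minrank; see [13].

**Proposition 1.** *Suppose that a shuffle for the design of $\mathcal C$ is linear over a finite field of the same characteristic as $\mathbb F_q$. Then*
$$L\ge\frac1{\kappa+1}\Big(1-\frac rK\Big).$$

*Proof.* Call a symbol *wanted* if it belongs to an intermediate value whose server does not store the file. For each wanted symbol $x$, some linear combination of the transmissions equals $x$ plus a combination of symbols known to the server that wants $x$. Let $M_{x,x'}$ be the coefficient of the wanted symbol $x'$ in this combination. The rank of $M$ is at most the number of transmitted symbols.

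If $x$ is wanted by $U_{u,a}$ and $x'$ comes from file $c'$, put $M'_{x,x'}=c'_u-a$. This matrix has rank at most $\kappa+1$. Its diagonal entries are nonzero, and its entry $(x,x')$ vanishes whenever $U_{u,a}$ stores $c'$.

Over a common extension field, the entrywise product of $M$ and $M'$ is therefore an invertible diagonal matrix. Its rank is at most $(\kappa+1)\operatorname{rank}M$. The claim follows because the wanted symbols are a fraction $1-r/K$ of all symbols. $\blacksquare$

The second bound makes no assumption about the shuffle. It is proved in the Appendix.

**Theorem 2.** *If the design of $\mathcal C$ admits any shuffle with $L\le\rho/r$, where $\rho\ge1$, then*
$$\kappa\ge\frac{\ln r}{85\rho}.$$
*This holds for every $B$, for nonlinear and interactive shuffles, and even if the transmitter knows all the files.*

Thus, for fixed $\rho>1$, large $r$ and $q$ a power of two, the least dimension of a code whose design achieves load $\rho L^*$ lies between $\Omega(\log r)$ and $(\log r)^{O(\log\log r)}$.

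**Remark 1.** A template of degree $d$ in odd characteristic also gives a two-server PIR scheme for $2^m$ records of $F$ symbols. Record $u$ consists of the values of the packets destined for $u$. A query is a linear functional $y$ on $\mathcal R_d$, and its answer is $\sum_x(-1)^{y(f_x)}z_xg_x$.

To read record $u$, send a uniformly random $y$ to one server and the functional $f\mapsto y(f)+f(u)$ to the other. Each query is uniform. The difference of the answers is $2\sum_{f_x(u)=1}(-1)^{y(f_x)}z_xg_x$, which determines the record.

For fixed $\varepsilon$, our templates thus give download rate at least $1/(2+\varepsilon)$ for $n$ records of quasi-polynomial length, with queries of $(\log n)^{O(\log\log n)}$ bits. This long-record setting differs from the single-bit setting of [15] and of recent work such as [19].

## V. Multi-Job Case for Functions Amenable to Aggregation

In the multi-job model of [4], [3] there are $J$ jobs. For every job, each server needs the $B$-bit aggregate of its intermediate values over all files of that job. A server stores a fraction $\mu$ of all the data, and the load is normalized by $JKB$.

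**Corollary 2.** *Under the assumptions of Theorem 1(b), there is a scheme with $\mu=r/K$ and $J\le q^{(m+1)^d}$ jobs whose load is at most $\frac{1+\varepsilon}{r-1}(1-\mu)$. When the aggregate is a sum, every scheme with this storage fraction has load at least $(1-\mu)/r$, for any number of jobs.*

*Proof.* Associate the jobs with the points of the Reed–Muller design. Store all the files of a job on the $r$ servers whose blocks contain it. These servers compute all the aggregates of the job. Algorithm 1 delivers them, with jobs in place of files.

For the converse, keep a least replicated file of each job and set the intermediate values of all other files to zero. What remains is a single-job instance with $J$ files and average replication at most $r$. The lower bound (1) of [2] holds for every such instance. $\blacksquare$

The schemes of [4] and [3] have load $(1-\mu)(\mu K+1)/(\mu K)$. They need $\binom K{\mu K+1}$ and $(K/(\mu K+1))^{\mu K}$ jobs, respectively. Our load is lower because an owner stores its whole job, which the model permits. Theorem 1 is what makes this load attainable with an exponent of only $r^{o(1)}$ in the number of jobs.

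## VI. Conclusions and Future Work

Nearly optimal coded shuffling does not need a number of files whose exponent is linear in the replication. When $K/r$ is a power of two and the intermediate values have quasi-polynomial length in $r$, Reed–Muller designs achieve the exponent $(\log r)^{O(\log\log r)}$. The number of multicast groups and the number of aggregated jobs fall in the same way.

Three questions remain. The first is whether dimension $O(\log r)$, the limit set by Theorem 2, can be reached. The second is whether placements that do not come from linear codes can go below that limit. The third is whether a change of characteristic helps at the small values of $r$ used in practice.

## Appendix

### Proof of Lemma 1

Choose independent uniform vectors $s_v\in\{-1,1\}^n$ for $v\in\mathbb F_2^m$. By Hoeffding's inequality, a given pair violates
$$|\langle s_v,s_{v'}\rangle|\le n/(2t) \tag{6}$$
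with probability at most $2e^{-n/(8t^2)}=2e^{-2m}$. There are fewer than $4^m/2$ pairs, so we can fix vectors that satisfy (6) for all $v\ne v'$.

Let $P=(\mathbb Z_{2n}^n)^t$. Let $P_v$ consist of the tuples $p=(p_1,\dots,p_t)$ for which every $\langle s_v,p_i\rangle$ is congruent modulo $2n$ to an integer in $[-\frac n{2t},\,n-1+\frac n{2t}]$. For uniform $p$ these $t$ inner products are independent and uniform. Hence
$$|P_v|/|P|\le\Big(\frac{1+1/t}2\Big)^t\le e2^{-t}.$$

Since $\langle s_v,s_v\rangle=n$, every pair $(v,p)$ determines a unique $b\in\{0,1\}^t$ such that the vectors $y_i=p_i-b_is_v$ satisfy $\langle s_v,y_i\rangle\in\{0,\dots,n-1\}$ modulo $2n$. Put $(v,p)$ in the cell labelled $(y,b)$. There are at most $2^t|P|$ labels.

Let $(v',p')$ be another member of this cell. Then $v'\ne v$, because the label and $v$ determine $p$. Also
$$\langle s_v,p'_i\rangle=\langle s_v,y_i\rangle+b_i\langle s_v,s_{v'}\rangle .$$
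By (6), $p'\in P_v$. $\blacksquare$

### Proof of Theorem 2

The proof refines the random-ordering converse for coded caching [20].

**Choice of classes.** For a set $I$ of coordinates, let $\operatorname{rk}I$ be the dimension of the projection of $\mathcal C$ onto $I$. Put $\Delta=(144\rho)^2$, and choose $I$ to maximize $|I|\Delta^{-\operatorname{rk}I}$. With $h=|I|$,
$$h\ge r\Delta^{-\kappa},\qquad |I'|\le h/\Delta\ \text{ whenever } I'\subseteq I \text{ and } \operatorname{rk}I'<\operatorname{rk}I. \tag{7}$$

From now on, a server means a server whose class is in $I$. Set the intermediate values for all other classes to zero, and let the remaining ones be independent and uniform. Let $A_c$ be the set of $h$ servers that store file $c$.

An *entry* is a pair (server, file), and $\nu_E$ denotes the values on a set $E$ of entries. Let $\mathcal S_l$ be the set of entries whose file is stored by server $l$. A *demand* is an entry $x=(l,c)$ with $l\notin A_c$. Let $\mathcal D$ be the set of demands and $\mathcal D_l$ the set of demands of $l$. Since $|\mathcal D|=Nh(q-1)$, the transcript $X$ satisfies
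$$\frac{H(X)}{B|\mathcal D|}\le\frac{2\rho}h. \tag{8}$$

Order the demands. For $x\in\mathcal D_l$ and a set $E$ of entries, define
$$\gamma_x(E)=\frac1B\,H\big(\nu_x\mid X,\ \nu_{\mathcal S_l\setminus E},\ (\nu_{x'})_{x'\in\mathcal D_l,\,x'<x}\big).$$
This number lies in $[0,1]$, depends only on $E\cap\mathcal S_l$, and is nondecreasing in $E$. Decodability gives $\gamma_x(\emptyset)=0$.

**Two inequalities.** We use the fact that $I(\alpha;X\mid\beta)\le I(\alpha;X\mid\beta,\beta')$ for independent $\alpha,\beta,\beta'$. We write $\bar E$ for the complement of $E$.

First, for $x\in E\cap\mathcal D$, the quantity $B(1-\gamma_x(E))$ is a conditional mutual information between $\nu_x$ and $X$. It does not decrease if we condition on $\nu_{\bar E}$ and on all earlier demands in $E$. The chain rule gives
$$B\sum_{x\in E\cap\mathcal D}(1-\gamma_x(E))\le H(X). \tag{9}$$

Second, let $E'\subseteq E$ with $E'\cap\mathcal D_l=\emptyset$, and put $D=\mathcal S_l\cap(E\setminus E')$. Then
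$$\begin{aligned}B\sum_{x\in\mathcal D_l}\big(\gamma_x(E)-\gamma_x(E')\big)&=I(\nu_{\mathcal D_l};\nu_D\mid X,\nu_{\mathcal S_l\setminus E})\\&\le I(X;\nu_D\mid\nu_{\mathcal D_l},\nu_{\mathcal S_l\setminus E})\\&\le I(X;\nu_D\mid\nu_{\overline{E'\cup D}})\\&\le H(X\mid\nu_{\bar E})-H(X\mid\nu_{\overline{E'}}).\end{aligned}\tag{10}$$
The first inequality uses the independence of $\nu_{\mathcal D_l}$ and $\nu_{\mathcal S_l}$. The second adds independent conditioning. The third uses $E'\cup D\subseteq E$.

A *$t$-sample* of a set of servers includes each member independently with probability $1-e^{-t/h}$. In the expectations below, $x=(l,c)$ is a uniform demand and $W_t$ is a $t$-sample of the servers other than $l$.

**Consequence of (9).** For a set $W$ of servers put
$$G_x(W)=\{(j,c'):j\notin W,\ A_{c'}\cap W\subseteq A_c\}.$$
Take independent $t$-samples $W,W'$ of all servers, and let
$$E=\{(j,c'):j\notin W\cup W',\ A_{c'}\cap W=\emptyset\}.$$
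A given demand $x=(l,c)$ lies in $E$ with probability $e^{-t(h+2)/h}\ge e^{-3t}$. Conditioned on this event, $\widetilde W=W\cup(W'\cap A_c)$ is a $t$-sample of the servers other than $l$, and $E\subseteq G_x(\widetilde W)$. Averaging (9) and using (8), we obtain
$$\mathbb E\,\gamma_x(G_x(W_t))\ge1-2\rho e^{3t}/h. \tag{11}$$

**Consequence of (10).** For an integer $\tau$ put
$$E_\tau(W)=\{(j,c'):j\notin W,\ |A_{c'}\cap W|\le\tau\}.$$
Give the servers independent exponential arrival times of mean $h$. When $l$ arrives after the set $W$, apply (10) to $E_\tau(W)$ and $E_\tau(W\cup\{l\})$. The right sides telescope to at most $H(X)$. If $l$ arrives at time $t$, then $W$ is a $t$-sample of the other servers. By (8),
$$\int_0^\infty e^{-t/h}\,\mathbb E\big[\gamma_x(E_\tau(W_t))-\gamma_x(E_\tau(W_t\cup\{l\}))\big]\,dt\le2\rho .$$
We have $E_\tau(W\cup\{l\})\cap\mathcal S_l\subseteq E_{\tau-1}(W)$ and $E_{-1}(W)=\emptyset$. Summing over $\tau=0,\dots,2\kappa-1$ gives
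$$\int_0^\infty e^{-t/h}\,\mathbb E\,\gamma_x(E_{2\kappa-1}(W_t))\,dt\le4\kappa\rho. \tag{12}$$

**Comparison.** Suppose that some entry $(j,c')\in G_x(W_t)\cap\mathcal S_l$ lies outside $E_{2\kappa-1}(W_t)$. Then $A_c\cap W_t$ contains $2\kappa$ servers in classes on which $c$ and $c'$ agree. The two codewords differ on the class of $l$, so these $2\kappa$ classes have rank less than $\operatorname{rk}I$.

In an ordered $2\kappa$-tuple from $I$ of rank less than $\operatorname{rk}I$, at least $\kappa$ terms do not raise the rank of the preceding terms. By (7), each such term has at most $h/\Delta$ possible values. There are thus at most $4^\kappa h^{2\kappa}\Delta^{-\kappa}$ such tuples. The probability of the event above is at most
$$\Big(\frac th\Big)^{2\kappa}\frac{4^\kappa h^{2\kappa}\Delta^{-\kappa}}{(2\kappa)!}\le\Big(\frac{et}{\kappa\sqrt\Delta}\Big)^{2\kappa}.$$
For $t\le T=24\kappa\rho$ this is at most $(e/6)^2<1/4$.

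Suppose that $h\ge8\rho e^{3T}$. For $t\le T$, (11) and the last estimate give $\mathbb E\,\gamma_x(E_{2\kappa-1}(W_t))\ge1/2$, and also $e^{-t/h}\ge1/2$. The left side of (12) is then at least $T/4=6\kappa\rho$, which is a contradiction.

Hence $h<8\rho e^{72\kappa\rho}$, and (7) gives
$$\ln r\le2\kappa\ln(144\rho)+\ln(8\rho)+72\kappa\rho\le85\kappa\rho.\qquad\blacksquare$$
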